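# Minimal Certificates from Generalized Subadditive Generator Functions: Sharp Asymptotics for Random Integer Programs with a Fixed Number of Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized generator function $F_{\alpha,E,K}$ certifies the optimum of an integer program using a set $E$ of columns and a set $K$ of allowed slacks. We ask how small $E$ can be when $\alpha$, $E$ and $K$ are all chosen optimally. We consider pure integer programs with a fixed number $m$ of equations, $n$ variables and independent uniform data, the matrix entries being positive integers up to $n^\theta$. For $\theta>1/(m+1)$ the minimum is asymptotic, in probability, to an explicit constant times $(n\log^{2m}n)^{1/(m+1)}$. For $\theta>1$, on the other hand, a convex cone $K$ needs $n-o(n)$ columns, and the usual choice $E=E(\alpha)$ needs $n^{1/m+o(1)}$.

*Key words and phrases.* Subadditive duality, generator functions, certificate of optimality, random integer programs, knapsack problem.

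## 1. Introduction

A certificate of optimality is useful when checking it is a much smaller task than solving the problem. The generator functions of Klabjan [10] give such certificates. A vector $\alpha$ selects the set $E(\alpha)$ of columns with $\alpha a_i>c_i$, and the check is an integer program on these columns.

Moazzez and Cheung [12] extended the construction to mixed integer programs with arbitrary signs. To do so they introduced two more parameters: a set $E\supseteq E(\alpha)$, and a set $K$ containing all sums of the omitted columns. They measured a certificate by $|E|$ and found small ones for random knapsack problems. Angulo, Kocuk and Morán [2] extended strong duality and the removal of columns to conic programs. The published information on the minimum of $|E|$ that we know of comes from experiments and individual examples.

In [12] the extra parameters serve to accommodate general data. We show that they also make certificates polynomially smaller in Klabjan's original setting. Our model has a fixed number $m$ of equations, $n$ nonnegative integer variables, and uniform random data with entries of $A$ up to $n^\theta$. With high probability, the minimum size is as follows.

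| Certificates allowed | Minimum size |
|---|---|
| $K$ a convex cone, any $E$ | $n^{\min\{\theta,\,1\}+o(1)}$ |
| $E=E(\alpha)$, any $K$ | $n^{\min\{\theta,\,1/m\}+o(1)}$ |
| any $E$, any $K$ | $n^{\min\{\theta,\,1/(m+1)\}+o(1)}$ |

The first line covers the functions in the strong duality theorem of [12]. The second covers those adopted there for computation. Our main result gives the exact asymptotics in the third line when $\theta>1/(m+1)$. For an equality knapsack with weights up to $n$, the answer is
$$\Big(\frac{3}{2\sqrt2\,\pi}+o(1)\Big)\sqrt n\,\log n .$$

The reason is a trade-off. A large $\alpha$ makes $E(\alpha)$ large. A small $\alpha$ makes slack cheap, and then the short columns must be put in $E$ to keep their sums out of $K$. The main work is to show that no selection among the short columns does better than taking almost all of them.

We need precise information on the value function near the right-hand side. Integrality gaps of order at most $\log^2n/n$ are known for related random 0–1 programs, by Lueker [11], Dyer and Frieze [5], and Borst, Dadush and Mikulincer [3]. From this line of work we take the conditioning on the optimal LP solution, the second moment method, and the counting of vectors of small reduced cost (see also [4, 7]). A gap bound alone does not give our lower bound. We must also know how the unusually cheap right-hand sides are distributed.

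Section 2 contains the definitions. Section 3 studies the value function, and Section 4 finds columns that cannot be omitted. The main theorems are in Section 5, and Section 6 specializes them to knapsack problems.

## 2. Preliminaries

Write $[k]=\{1,\dots,k\}$. Let $A$ be an $m\times n$ matrix of positive integers with columns $a_i$, and let
$$z(v)=\min\{cx:\ Ax=v,\ x\in\mathbb Z^n_+\},$$
with $z(v)=+\infty$ if there is no solution. The value to be certified is $z(b)$. Let $E(\alpha)=\{i:\alpha a_i>c_i\}$. For $E\subseteq[n]$, let $M_E$ be the set of nonnegative integer combinations of the columns outside $E$.

**Definition 2.1** ([12]). For $\alpha\in\mathbb R^m$, $E\supseteq E(\alpha)$ and $M_E\subseteq K\subseteq\mathbb R^m$, put
$$F_{\alpha,E,K}(v)=\inf\Big\{\sum_{i\in E}c_ix_i+\alpha s:\ \sum_{i\in E}a_ix_i+s=v,\ x\in\mathbb Z_+^E,\ s\in K\Big\}.$$
The triple $(\alpha,E,K)$ is a *certificate*, of size $|E|$, if $F_{\alpha,E,K}(b)=z(b)$.

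This is Definition 3.1 of [12] with the slack $s$ written out. If $K$ is closed under addition, then $F_{\alpha,E,K}$ is subadditive, since solutions can be added. All our constructions have this property, and our lower bounds do not require it.

Let $\kappa$ be the minimum size of a certificate. Let $\kappa_{\rm cone}$ be the minimum when $K$ is a convex cone, and $\kappa_{\rm tied}$ the minimum when $E=E(\alpha)$.

**Lemma 2.2.** *Let $F=F_{\alpha,E,K}$.*

(a) *If $s+M_E\subseteq K$, then $F(b)\le z(b-s)+\alpha s$. In particular $F(b)\le z(b)$.*

(b) $F(b)\ge\inf_{s\in K}\{z(b-s)+\alpha s\}$.

*Proof.* For (a), take a solution of $Ax=b-s$ and use the slack $s+\sum_{i\notin E}a_ix_i\in K$. The cost is at most $cx+\alpha s$, because $\alpha a_i\le c_i$ outside $E$. Part (b) is immediate from the definition. □

Part (a) applies to every $s\in M_E$. If $K$ is a convex cone, it applies to every $s\in K$.

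**The random model.** Fix $m\ge1$ and $\theta>0$, and let $R=\lceil n^\theta\rceil$. Each $a_i$ is uniform on $[R]^m$, each $c_i$ is uniform on $[0,1]$, and $b$ is uniform on $[nR]^m$. All are independent. We put
$$L=\log n,\qquad \mu=\frac{3}{2\pi^2},\qquad \psi(h)=\mu h(2m\theta-h).$$
Logarithms are natural. "W.h.p." means with probability tending to $1$ as $n\to\infty$, and $X\lesssim Y$ means $X\le L^{O(1)}Y$. Constants may depend on all fixed parameters.

We use two classical results.

**Theorem 2.3** (Vapnik and Chervonenkis [15]). *Take $T$ independent samples from a distribution on a fixed Euclidean space. The largest difference between the frequency and the probability of a half-space tends to $0$ in probability as $T\to\infty$, uniformly in the distribution.*

**Theorem 2.4** (Kolmogorov and Rogozin [14]). *If $p$ independent real random variables have no atom of mass above $1-\delta$, then their sum has no atom of mass above $C_0/\sqrt{\delta p}$, where $C_0$ is absolute.*

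## 3. The Value Function Near the Right-Hand Side

**Lemma 3.1.** *Let $\lambda=\log\log n$. There is a constant $C$ such that w.h.p. the LP relaxation has a basis $J$, with matrix $B$ and dual vector $y=c^JB^{-1}$, satisfying*

(i) $|\det B|\ge R^m\lambda^{-C}$ *and* $\|y\|_1\le\lambda^C/(nR)$;

(ii) *every entry of $B^{-1}b$ is at least $\sqrt n$;*

(iii) $\xi_i:=n(c_i-ya_i)\ge0$ *for all $i$.*

*Proof.* Put $u_i=a_i/R$ and $p=b/(2nR)$. W.h.p. all entries of $p$ exceed $2/\lambda$. For each $e\in\{\pm1\}^m$, consider the cube
$$\{u:\ 1/\lambda\le e_l(u-p)_l\le2/\lambda\ \text{ for all } l\}.$$
The number of indices with $u_i$ in this cube and $nc_i\le\lambda^{m+1}$ is binomial with mean $(1+o(1))\lambda$. So w.h.p. every cube has such an index. Then $p$ is interior to the convex hull of the $u_i$, and the LP has a primal and dual feasible basis.

Let $\eta=nRy$. We have $\eta p\ge0$, since the LP value is nonnegative. The cube with the signs of $\eta$ gives $\lambda^{m+1}\ge\eta u_i\ge\|\eta\|_1/\lambda$. Thus $\|\eta\|_1\le\lambda^{m+2}$, and the basic columns have $nc_i\le\lambda^{m+2}$.

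W.h.p. at most $\lambda^{m+3}$ columns have such a cost. Given the costs, these $u_i$ and $2p$ are independent. Each lies within $\varepsilon$ of a given hyperplane with probability $O(\varepsilon+1/R)$. Take $\varepsilon=\lambda^{-m(m+3)-1}$. By a union bound, w.h.p. any $m$ of these vectors have determinant at least $\varepsilon^m$ in absolute value. This gives (i), and Cramer's rule gives (ii). □

Conditions (ii) and (iii) make $y$ the unique dual optimum. Since the costs have a density, almost surely at most one $J$ satisfies them. From now on we fix $J,B,c^J$ satisfying (i), and we condition on (ii) and (iii). All estimates will be uniform in these data.

Under this conditioning $b$ is uniform on the points of $[nR]^m$ satisfying (ii). The pairs $(a_i,\xi_i)$, $i\notin J$, are independent of each other and of $b$. They are uniform on
$$\{(a,\xi):\ a\in[R]^m,\ \xi\ge0,\ 0\le\xi+nya\le n\}.$$
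Since $|nya|\le\sqrt L$, the density of $\xi_i$ has a constant value $(1+o(1))/n$ on $[\sqrt L,n-\sqrt L]$, and is no larger elsewhere.

Call $i$ *cheap* if $\sqrt L\le\xi_i\le L^3$, and *ordinary* if $L^3<\xi_i\le n-\sqrt L$. W.h.p. all but $O(L^3)$ indices are ordinary. Given $\xi$ and $b$, the cheap and ordinary columns are independent and exactly uniform on $[R]^m$.

Let $G=\mathbb Z^m/B\mathbb Z^m$ be Gomory's group [8], and write $\equiv$ for equality in $G$. By (i), $|G|=n^{m\theta+o(1)}$. Call vectors $x^1,\dots,x^d$ *separated* if, for each $l$, there are at least $\sqrt L$ coordinates at which $x^l$ is $1$ and the other vectors are $0$.

**Lemma 3.2.** *Fix $d$.*

(a) *Each class of $G$ has $\lesssim1$ points in $[R]^m$, and contains $b$ with probability $\lesssim1/|G|$.*

(b) *Given $\xi$, let $x^1,\dots,x^d$ be linearly independent nonnegative integer vectors, supported on cheap indices, with entries $\lesssim1$. For any $v_1,\dots,v_d\in G$,*
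$$\Pr(Ax^l\equiv v_l\text{ for all }l)\lesssim|G|^{-d}.$$

(c) *If these vectors are separated, the probability is $(1+o(1))|G|^{-d}$.*

*Proof.* (a) Since $\|B^{-1}\|\lesssim1/R$, a class has $\lesssim1$ points in $[R]^m$ and $\lesssim n^m$ points in $[nR]^m$. The range of $b$ includes all integer points of the parallelepiped $B\,(\sqrt n,n/m]^m$. There are at least $(n/2m)^m|G|$ of them.

(b) Choose $d$ coordinates on which the vectors form a nonsingular matrix. Its determinant $q$ has $|q|\lesssim1$. The kernel of this matrix on $G^d$ is annihilated by $q$, so it has at most $|q|^{md}$ elements. Condition on the other columns and apply (a).

(c) A sum of $m+2$ independent uniform elements of $[R]$ takes each integer value in $[R,(m+1)R]$ with probability $\Omega(1/R)$. The cube $[R,(m+1)R]^m$ meets every class. Hence the law in $G$ of a sum of $m+2$ cheap columns dominates $\Omega(\lambda^{-C})$ times the uniform law.

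Given at least $\sqrt L$ cheap columns, set one aside and group the others in this way. Their total is a mixture of the uniform law and a remainder of mass $\exp(-\Omega(\sqrt L\lambda^{-C}))$. The column set aside makes all atoms of the normalized remainder $\lesssim1/|G|$. So the total takes each value with probability $(1+o(1))/|G|$. Apply this to the $d$ disjoint sets of coordinates in the definition of separation, after conditioning on the other columns. □

The next lemma is a version of the Hardy–Ramanujan estimate [9] with parts $\xi_i$. We use independent geometric multiplicities, as in Fristedt [6].

**Lemma 3.3.** *Fix $u>0$. W.h.p. $\xi$ has the following properties.*

(a) *At most $n^{u+o(1)}$ vectors $x\in\mathbb Z_+^{[n]\setminus J}$ satisfy $\xi x\le\mu u^2L^2$.*

(b) *There is a probability measure $Q$, determined by $\xi$, on nonnegative integer vectors supported on cheap indices. On its support, $\xi x=(\mu u^2+o(1))L^2$ and $Q(x)=n^{-u+o(1)}$.*

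(c) *For fixed $d$, independent samples $x^1,\dots,x^d$ from $Q$ are separated with probability $1-e^{-\Omega(L)}$. They satisfy a given linear relation with at least $p$ nonzero coefficients with probability at most $n^{-\Gamma(p)+o(1)}$. Here $\Gamma$ does not depend on $d$, and $\Gamma(p)\to\infty$ as $p\to\infty$.*

*Proof.* Let $\beta=\pi^2/(3uL)$. For $f\in L^1\cap L^2(0,\infty)$, Chebyshev's inequality gives
$$\beta\sum_if(\beta\xi_i)\to\int_0^\infty f$$
in probability. This holds both for the sum over $i\notin J$ and for the sum over cheap $i$.

The function $-\log(1-e^{-x})$ has integral $\pi^2/6$. So, for either index set,
$$Z=\prod_i(1-e^{-\beta\xi_i})^{-1}=n^{u/2+o(1)}.$$
The count in (a) is at most $Ze^{\beta\mu u^2L^2}=n^{u+o(1)}$.

On the cheap indices, give $x$ the probability $e^{-\beta\xi x}/Z$. The coordinates are then independent geometric variables. Use $f(x)=x/(e^x-1)$, whose integral is also $\pi^2/6$, and $f(x)=x^2e^x/(e^x-1)^2$. We find that $\xi x$ has mean $(\mu u^2+o(1))L^2$ and variance $O(L^3)$. Let $Q$ be this law conditioned on $\xi x$ being within $L^{7/4}$ of its mean. That event has probability $1-o(1)$, which proves (b).

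It is enough to prove (c) before this conditioning. There are $(1+o(1))/\beta$ indices with $\beta\xi_i\in[1,2]$. At each of them, independently, the pattern required for $x^l$ occurs with probability bounded below. Chernoff's bound gives separation. By Theorem 2.4, the relation holds at each of these indices with probability at most $eC_0/\sqrt p$. So we may take $\Gamma(p)=(3u/\pi^2)\log(\sqrt p/(eC_0))$. □

Define the scaled gap and a weighted count of solutions by
$$\gamma(v)=n(z(v)-yv)=\min\{\xi x:Ax=v,\ x\in\mathbb Z_+^n\}\ge0,$$
$$\nu_u(s)=|G|\;Q\{x:Ax\equiv b-s\}.$$
Every $x$ in the support of $Q$ has $\|x\|_1\lesssim1$. If $Ax\equiv b-s$ and $\|s\|_\infty\le R$, then $B^{-1}(b-s-Ax)$ is integral, and it is nonnegative by (ii). For such $s$, therefore,
$$\nu_u(s)>0\ \Longrightarrow\ \gamma(b-s)\le(\mu u^2+o(1))L^2. \tag{3.1}$$
In the other direction, fix $A$ and a vector $\xi$ as in Lemma 3.3. Lemmas 3.2(a) and 3.3(a) give, uniformly in $s$,
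$$\Pr\nolimits_b\big(\gamma(b-s)\le\mu u^2L^2\big)\le n^{u-m\theta+o(1)}. \tag{3.2}$$

For a function $w$ on a finite abelian group $H$, write $\operatorname{av}w$ for its mean. Put $\hat w(\chi)=\operatorname{av}(w\bar\chi)$ for each character $\chi$.

**Lemma 3.4.** *Fix $u>0$, condition on $b$ and on $\xi$ as in Lemma 3.3, and write $\nu=\nu_u$.*

(a) *Uniformly in $s$, we have $\mathbb E\nu(s)=1+o(1)$ and $\mathbb E\nu(s)^2\le1+o(1)+n^{m\theta-u+o(1)}$.*

(b) *Let $k\le R$ and $k^m\ge n^{m\theta-u+\varepsilon}$ for a fixed $\varepsilon>0$. Regard $\nu$ on $[k]^m$ as a function on $H=(\mathbb Z/k\mathbb Z)^m$. Then w.h.p. $\max_\chi|\widehat{\nu-1}(\chi)|=o(1)$.*

*Proof.* With $x^1,\dots,x^d$ drawn independently from $Q$,
$$\mathbb E\prod_{l=1}^d\nu(s_l)=|G|^d\Pr(Ax^l\equiv b-s_l\text{ for all }l). \tag{3.3}$$
By Lemmas 3.2 and 3.3(c), separated tuples contribute $1+o(1)$ to (3.3). The other linearly independent tuples contribute $o(1)$.

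Consider a tuple of rank $d-r$ with $r\ge1$, and choose a basis indexed by $I\subset[d]$. By Cramer's rule the other vectors satisfy $r$ relations
$$q_lx^l=\sum_{i\in I}q_{li}x^i\qquad(l\notin I), \tag{3.4}$$
with $q_l\neq0$ and integer coefficients of size $\lesssim1$. There are $\lesssim1$ such systems. Each holds with probability at most $n^{-ur+o(1)}$, by Lemma 3.3(b). Given the tuple, the congruences in (3.3) have probability $\lesssim|G|^{r-d}$. Since $0$ is not in the support of $Q$, the cases $d=1,2$ give (a).

For (b), let $d$ be a large even constant. Let $\Sigma\subset H^d$ be the set of the $|H|^{d-1}$ solutions of
$$s_1+\dots+s_{d/2}=s_{d/2+1}+\dots+s_d.$$
The average of (3.3) over $\Sigma$ is $\mathbb E\sum_\chi|\hat\nu(\chi)|^d$. We show that each system (3.4) contributes $n^{-\Omega(1)}$ to this average.

The congruences and (3.4) force $q_l(b-s_l)\equiv\sum_iq_{li}(b-s_i)$. Given the $s_i$ that occur on the right, this leaves at most $|q_l|^m$ classes for $s_l$. By Lemma 3.2(a), it leaves $\lesssim1$ values of $s_l$. So only a fraction $\lesssim|H|^{1-r}$ of $\Sigma$ is possible, and the contribution is at most
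$$|H|\,\big(|G|\,n^{-u}/|H|\big)^r\,n^{o(1)}\le|H|\,n^{-\varepsilon r+o(1)}. \tag{3.5}$$
Fix an integer $r_0>m\theta/\varepsilon$. There are three cases.

1. If $r\ge r_0$, the bound (3.5) suffices.
2. Suppose some $i\in I$ occurs in no relation. Then $s_i$ is not needed to determine the $s_l$ with $l\notin I$, and it is itself determined by the equation of $\Sigma$. This removes the leading factor $|H|$ from (3.5).
3. Otherwise, fewer than $r_0$ relations involve all $d$ indices. One of them has at least $d/r_0$ nonzero coefficients. By Lemma 3.3(c), the contribution is at most $|G|^{r_0}n^{-\Gamma(d/r_0)+o(1)}$. This suffices when $d$ is large.

Thus $\mathbb E\sum_\chi|\hat\nu(\chi)|^d\le1+o(1)$. The trivial character gives the term $X^d$, where $X=\operatorname{av}\nu$ and $\mathbb EX=1+o(1)$. By Jensen's inequality $\mathbb EX^d\ge1-o(1)$, so the other terms have total expectation $o(1)$. Also $\mathbb EX^2\le(\mathbb EX^d)^{2/d}\le1+o(1)$, so $X\to1$ in probability. □

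**Corollary 3.5.** *W.h.p. the program is feasible and $\gamma(b)=(\mu m^2\theta^2+o(1))L^2$.*

*Proof.* For $u>m\theta$, Lemma 3.4(a) and Chebyshev's inequality give $\nu_u(0)>0$ w.h.p., and we apply (3.1). For $u<m\theta$, apply (3.2) with $s=0$. □

## 4. Columns That Cannot Be Omitted

Given $\alpha$, define the linear function $t(s)=n(\alpha-y)s$. Then $E(\alpha)=\{i:t(a_i)>\xi_i\}$. By Lemma 2.2(a), a certificate satisfies
$$t(s)\ge\gamma(b)-\gamma(b-s) \tag{4.1}$$
for all $s\in M_E$, and for all $s\in K$ if $K$ is a convex cone. Conversely, by Lemma 2.2(b), a triple as in Definition 2.1 is a certificate if (4.1) holds on $K$.

We therefore look for sums of columns at which the right side of (4.1) is large. Let $j\ge2$, and let $s_1,\dots,s_j$ be independent and uniform on a finite abelian group $H$. For $f_l:H\to[-1,1]$, Fourier inversion, Cauchy–Schwarz and Parseval's identity give
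$$\big|\mathbb E\,w(s_1+\dots+s_j)f_1(s_1)\cdots f_j(s_j)\big|\le\max_\chi|\hat w(\chi)|. \tag{4.2}$$
This handles dense subsets of $H$. The columns may be a sparse sample of $H$, so we also need the following lemma.

**Lemma 4.1.** *Fix $j\ge2$ and $\varepsilon,\delta\in(0,1)$, and let $T\to\infty$. Let $H$ be an abelian group with $|H|\le T^{O(1)}$. Suppose that $\nu:H\to\mathbb R_+$ satisfies*
$$\max_\chi|\widehat{\nu-1}(\chi)|=o(1),\qquad\operatorname{av}\nu^2\le T^{j-1-\varepsilon}.$$
*Let $g_1,\dots,g_T$ be independent and uniform on $H$. Then w.h.p. every $U\subseteq[T]$ with $|U|\ge\delta T$ contains $j$ indices with $\nu(g_{i_1}+\dots+g_{i_j})>0$.*

*Proof.* See Appendix A. □

**Theorem 4.2.** *Fix $0<\sigma<\theta$, $0<h<m(\theta-\sigma)$ and $\delta>0$. Let $k=n^{\theta-\sigma+o(1)}$ be an integer. Consider the inequality*
$$\gamma(b)-\gamma(b-s)\ge(\psi(h)-o(1))L^2. \tag{4.3}$$

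(a) *W.h.p. every cube of side $\delta k$ in $[0,k]^m$ contains an integer point $s$ satisfying (4.3).*

(b) *Fix also $j\ge2$ with $h<(j-1)(1-m\sigma)$. W.h.p. every set of at least $\delta n(k/R)^m$ columns lying in $[k]^m$ contains $j$ columns whose sum $s$ satisfies (4.3).*

*Proof.* In (a), put $j=2$. Let $u=m\theta-h$, and identify $[jk]^m$ with $H=(\mathbb Z/jk\mathbb Z)^m$. Since $\mu m^2\theta^2-\mu u^2=\psi(h)$, (3.1) and Corollary 3.5 show that (4.3) holds wherever $\nu_u$ is positive on $H$. By Lemma 3.4 and Markov's inequality, w.h.p.
$$\max_\chi|\widehat{\nu_u-1}(\chi)|=o(1),\qquad\operatorname{av}\nu_u^2\le n^{h+o(1)}.$$

(a) For a cube $X$, let $X'$ be the set of positive integer points of $\frac12X$. Its density in $H$ is bounded below. By (4.2), $\nu_u$ is positive somewhere on $X'+X'\subseteq X$.

(b) The number of ordinary columns in $[jk]^m$ is w.h.p.
$$T=(1+o(1))j^mn(k/R)^m=n^{1-m\sigma+o(1)}.$$
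Given their indices, these columns are independent and uniform on $H$. They are also independent of $\nu_u$, which depends only on $\xi$, $b$ and the cheap columns. The $O(L^3)$ columns that are not ordinary are negligible, so Lemma 4.1 applies. A sum of $j$ points of $[k]^m$ lies in $[jk]^m$, so the sum in $H$ is the integer sum. □

## 5. The Size of Minimal Certificates

For $\theta>1/(m+1)$ and $j\ge1$, put
$$h_j=\min\Big\{\frac{j-1}{m+1},\ m\theta-\frac m{m+1}\Big\},\qquad\tau=\max_{j\ge2}\frac{\psi(h_j)}j,\qquad\kappa_0=(nL^{2m})^{1/(m+1)}.$$
For $x>0$ define
$$C_m(x)=\min_{\omega>0}\Big\{\frac{x^m}{m!\,\omega_1\cdots\omega_m}+\frac12\sum_{l=1}^m\omega_l\Big\}=(m+1)\Big(\frac{x^m}{2^m\,m!}\Big)^{1/(m+1)}. \tag{5.1}$$
The second equality follows from the inequality of arithmetic and geometric means.

**Theorem 5.1.** *In the random model with $\theta>1/(m+1)$,*
$$\frac{\kappa}{(n\log^{2m}n)^{1/(m+1)}}\longrightarrow C_m(\tau)\qquad\text{in probability.}$$

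*Proof.* Let $\rho=RL^2/\kappa_0=n^{\theta-1/(m+1)+o(1)}$, so that $n(\rho/R)^m=\kappa_0$. We describe $\alpha$ by the vector $\omega\in\mathbb R^m$ for which
$$t(s)=\kappa_0\,\omega s/R=L^2\,\omega s/\rho .$$

*Lower bound.* Fix $0<\tau'<\tau$ and a large $\Lambda$, and let $k=\lfloor\Lambda\rho\rfloor$. Choose $j\ge2$ and $0<h<h_j$ with $\psi(h)>j\tau'$. Theorem 4.2(b) applies with $\sigma=1/(m+1)$ and any $\delta>0$.

For a certificate $(\alpha,E,K)$, consider
$$S_1=\{i:a_i\in[k]^m,\ t(a_i)<\tau'L^2\},\qquad S_2=\{i:\xi_i\le\Lambda\kappa_0,\ \xi_i<t(a_i)\}.$$
If $\delta n(k/R)^m$ members of $S_1$ were outside $E$, then $j$ of them would have a sum $s\in M_E$ satisfying (4.3). Since $t(s)<j\tau'L^2$, this contradicts (4.1). So w.h.p. $|S_1\setminus E|=o(\kappa_0)$ for all certificates at once.

Clearly $S_2\subseteq E$. The expected number of indices with both $a_i\in[k]^m$ and $\xi_i\le\Lambda\kappa_0$ is $O(\kappa_0^2/n+L^3)=o(\kappa_0)$, so the overlap of $S_1$ and $S_2$ is negligible.

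Apply Theorem 2.3 to the ordinary columns in $[k]^m$, and to the ordinary pairs $(a_i/R,\xi_i/\kappa_0)$ with $\xi_i\le\Lambda\kappa_0$. W.h.p. every certificate then has $|E|/\kappa_0\ge\Psi_\Lambda(\omega)-o(1)$, where
$$\Psi_\Lambda(\omega)=\operatorname{vol}\{p\in[0,\Lambda]^m:\omega p<\tau'\}+\int_{[0,1]^m}\min\{(\omega p)^+,\Lambda\}\,dp .$$

We claim that $\liminf_{\Lambda\to\infty}\inf_\omega\Psi_\Lambda(\omega)\ge C_m(\tau')$. Take a sequence $\Lambda\to\infty$ and points $\omega_\Lambda$ with $\Psi_\Lambda(\omega_\Lambda)$ bounded. Suppose that $\|\omega_\Lambda\|\to\infty$ along a subsequence, with limiting direction $e$. By Fatou's lemma, the first term tends to infinity if $e$ has a negative entry, and the second does otherwise. So the points are bounded, and we may assume $\omega_\Lambda\to\omega$. Fatou's lemma now gives
$$\liminf\Psi_\Lambda(\omega_\Lambda)\ge\operatorname{vol}\{p\ge0:\omega p<\tau'\}+\int_{[0,1]^m}(\omega p)^+dp .$$
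This is infinite unless $\omega>0$, and then it is the expression in (5.1). The claim follows. Let $\Lambda\to\infty$ and then $\tau'\uparrow\tau$.

*Upper bound.* Fix $\tau<\tau''<\tau'$, and let $\omega>0$ attain the minimum in (5.1) for $x=\tau'$. Put
$$E_0=E(\alpha)\cup\{i:t(a_i)\le\tau'L^2\}.$$
By the law of large numbers, the sizes of these two sets, divided by $\kappa_0$, tend to the two terms of (5.1). So w.h.p. $|E_0|\le(C_m(\tau')+o(1))\kappa_0$. Under our conditioning, $E_0$ is independent of $b$.

Call a multiset of $j\ge1$ indices outside $E_0$ *bad* if its column sum $s$ violates (4.1). W.h.p. $\gamma(b)\le(\mu m^2\theta^2+\tau'-\tau'')L^2$. A bad multiset then has $j\tau'L^2<t(s)=O(L^2)$ and
$$0\le\gamma(b-s)<(\mu m^2\theta^2-j\tau'')L^2. \tag{5.2}$$
Hence $j$ is bounded, and $s$ and its summands lie in a fixed cube of side $O(\rho)$. W.h.p. this cube contains $O(\kappa_0)$ columns.

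We have $j\tau''>\psi(h_j)$, also for $j=1$, where $h_1=0$. So the right side of (5.2) is $\mu u^2L^2$ for some $u<m\theta-h_j$. By (3.2), given $A$ and $\xi$, a given $s$ satisfies (5.2) with probability at most $n^{-h_j-\varepsilon}$ for some fixed $\varepsilon>0$. There are two cases.

- If $h_j=m\theta-m/(m+1)$, the cube has $n^{h_j+o(1)}$ integer points. W.h.p. none of them satisfies (5.2).
- If $h_j=(j-1)/(m+1)$, the expected number of $j$-element multisets from the cube satisfying (5.2) is $O(\kappa_0^jn^{-h_j-\varepsilon})=o(\kappa_0)$.

So w.h.p. there are $o(\kappa_0)$ bad multisets. Add one index from each of them to $E_0$, call the result $E$, and take $K=M_E$. Now (4.1) holds on $K$, so we have a certificate. Let $\tau'\downarrow\tau$. □

Testing membership in $M_E$ is itself an integer program. The next result avoids this at the price of a constant factor.

**Corollary 5.2.** *Let $\theta>1/(m+1)$. W.h.p. there is a certificate of size at most $(C_m(\mu m^2\theta^2)+o(1))\kappa_0$ in which $K$ is the union of $\{0\}$ and a half-space.*

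*Proof.* Let $\omega$ attain the minimum in (5.1) for $x=\mu m^2\theta^2$, and take
$$K=\{0\}\cup\{s:t(s)\ge\gamma(b)\},\qquad E=E(\alpha)\cup\{i:t(a_i)<\gamma(b)\}.$$
The set $K$ is closed under addition and contains $M_E$. Since $\gamma\ge0$, (4.1) holds on $K$. The size is counted as for $E_0$, using Corollary 3.5. □

This function can be evaluated by solving two integer programs in the variables of $E$ alone, one for each part of $K$. We now compare the three classes of certificates.

**Theorem 5.3.** *In the random model with any $\theta>0$, w.h.p.*
$$\kappa_{\rm cone}=n^{\min\{\theta,1\}+o(1)},\qquad\kappa_{\rm tied}=n^{\min\{\theta,1/m\}+o(1)},\qquad\kappa=n^{\min\{\theta,1/(m+1)\}+o(1)}.$$
*If $\theta>1$, then w.h.p. $\kappa_{\rm cone}=n-o(n)$.*

*Proof. Upper bounds.* Take $t(s)=W(s_1+\dots+s_m)/R$ and $E=E(\alpha)$. For $W\to\infty$, w.h.p. $|E|=O(W)$.

With $W=RL^3$ and $K=\mathbb R^m_+$, every nonzero integer point of $K$ has $t(s)\ge L^3>\gamma(b)$. This certificate belongs to all three classes.

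Next take $W=n^{1/m}L^4$ and $K=M_E$. W.h.p. every column has $\|a_i\|_1\ge Rn^{-1/m}/L$, so again $t\ge L^3$ on $K\setminus\{0\}$. The remaining bounds are Theorem 5.1 and $\kappa_{\rm cone}\le n$.

*Lower bounds.* Fix $0<\sigma<\min\{\theta,1\}$, let $k=\lfloor Rn^{-\sigma}\rfloor$, and suppose that a certificate has $|E|\le n^\sigma$. The statements below hold w.h.p. for all such certificates at once.

There are $(1+o(1))Ln^\sigma$ ordinary indices with $\xi_i\le Ln^\sigma$. Those with $t(a_i)>Ln^\sigma$ belong to $E$. By Theorem 2.3, the half-space $t>Ln^\sigma$ therefore covers a fraction $o(1)$ of $[0,R]^m$. By scaling, the half-space $t>L$ covers a fraction $o(1)$ of $[0,k]^m$.

Suppose $\sigma<1/m$. There are $(1+o(1))n^{1-m\sigma}$ ordinary columns in $[k]^m$, and almost all have $t(a_i)\le L$. By (4.1) and Theorem 4.2(b), with $j=2$ and a small $h$, almost all of these belong to $E$. If $\sigma<1/(m+1)$, this contradicts $|E|\le n^\sigma$. If $E=E(\alpha)$, it contradicts $t(a_i)\le L<\xi_i$. This proves the bounds for $\kappa$ and $\kappa_{\rm tied}$.

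Finally, let $K$ be a convex cone. Besides the case above, consider the case $\sigma=1<\theta$ with $|E|\le(1-\delta)n$ for a fixed $\delta\in(0,1)$. In both cases the convex set
$$D=\{s\in K\cap[0,R]^m:\ t(s)\le Ln^\sigma\}$$
contains at least $\delta n$ columns. In the first case this follows from Theorem 2.3. In the second it holds because $t(a_i)\le\xi_i\le2n$ outside $E$.

Divide $[0,R]^m$ into $q^m$ equal cubes, with $q$ a large constant. Each contains $(1+o(1))n/q^m$ columns, and the boundary of $D$ meets $O(q^{m-1})$ of them. So $D$ contains one of the cubes. Then $(k/R)D\subseteq K$ contains a cube of side $k/q$ on which $t\le L$. This contradicts (4.1) and Theorem 4.2(a). □

**Remark 5.4.** Reduced cost fixing, given the optimal value, keeps only the columns with $\xi_i\le\gamma(b)$. By Corollary 3.5 there are $O(\log^2n)$ of them. In this model no generator function comes close to that number.

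## 6. Knapsack Problems

For $m=1$ the program is the equality knapsack problem with unbounded integer variables. Theorem 5.1 takes the following form.

**Corollary 6.1.** *Let $m=1$ and $\theta>1/2$, and put $h_j=\min\{(j-1)/2,\ \theta-1/2\}$. Then, in probability,*
$$\frac{\kappa}{\sqrt n\,\log n}\longrightarrow\frac1\pi\sqrt{3\max_{j\ge2}\frac{h_j(2\theta-h_j)}{j}} .$$

Table 1 lists some values of this formula.

| $\theta$ | Maximizing $j$ | Limit |
|---|---|---|
| $3/4$ | 2 | 0.218 |
| $1$ | 2 | 0.338 |
| $2$ | 3 | 0.551 |
| $4$ | 4 | 0.861 |

*Table 1. The constant for knapsack problems with weights up to $n^\theta$.*

The maximizing $j$ is the number of omitted columns whose sum defeats a smaller certificate in the proof of Theorem 5.1. Pairs determine the constant up to $\theta=(3+\sqrt7)/4$, where triples take over. For fixed $j$ and large $\theta$, the $j$-th term is linear in $\theta$ with slope $(j-1)/j$. Each term is therefore eventually overtaken by the next, and the maximizing $j$ changes infinitely often as $\theta$ grows.

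## 7. Summary and Conclusion

For uniformly random pure integer programs with $m$ equations and $\theta>1/(m+1)$, we have determined the size of the smallest generator function certificate up to a factor $1+o(1)$. Both parameters introduced in [12] are needed to reach it: $E$ must be larger than $E(\alpha)$, and $K$ cannot be a convex cone. A point together with a half-space already gives the right order. Our proofs do not cover continuous variables, negative entries or a growing number of rows.

## Appendix A

We prove Lemma 4.1 through a sparse form of the cut norm sampling theorem of Alon, Fernandez de la Vega, Kannan and Karpinski [1]. As in [1], and in Maurey's empirical method [13], we approximate by small subsamples.

Put $w=\nu-1$. Then $\operatorname{av}|w|\le2+o(1)$ and $\operatorname{av}w^2\le T^{j-1-\varepsilon}+1$. For probability measures $P_1,\dots,P_j$ on $H$, let
$$\Delta(P_1,\dots,P_j)=\max_{f_l:H\to[-1,1]}\Big|\int w(s_1+\dots+s_j)\prod_{l=1}^jf_l(s_l)\,dP_l(s_l)\Big| .$$
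The maximum is attained by functions with values $\pm1$. Divide $[T]$ into $q=\lceil4j/\delta\rceil$ blocks of size $T'=\lfloor T/q\rfloor$, leaving out fewer than $q$ indices. Each block has an empirical measure on $H$.

**Claim A.1.** *For the empirical measures of $j$ distinct blocks, w.h.p. $\Delta=o(1)$.*

*Proof.* For $j$ uniform measures, $\Delta=o(1)$ by (4.2). We replace them by the empirical measures one at a time. By symmetry, it suffices to treat the last coordinate. So let each of $P_1,\dots,P_{j-1}$ be uniform or empirical. Let $P$ be uniform, and let $P'$ be the empirical measure of a new block.

For sign functions $f=(f_1,\dots,f_{j-1})$, put
$$\phi_f(s)=\int w(s_1+\dots+s_{j-1}+s)\prod_{l<j}f_l(s_l)\,dP_l(s_l).$$
The two values of $\Delta$ are $\max_f\int|\phi_f|\,dP$ and $\max_f\int|\phi_f|\,dP'$. We show that w.h.p. they differ by $o(1)$.

*Truncation.* We have $|\phi_f|\le\Phi$, where $\Phi$ is defined in the same way with $|w|$ and without signs. If some $P_l$ is uniform, then $\Phi=\operatorname{av}|w|$. Otherwise $\Phi(s)$ is an average of $(T')^{j-1}$ pairwise independent terms. It then has mean $\operatorname{av}|w|$ and variance $O(T^{-\varepsilon})$. In both cases $\mathbb E(\Phi(s)-3)^+=o(1)$, uniformly in $s$.

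*Subsampling.* Let $M=\lceil T^{1-\varepsilon/j}\rceil$, and draw $M$ independent points from each $P_l$, $l<j$. Let $\tilde\phi_f(s)$ be the average of the integrand of $\phi_f(s)$ over the resulting $M^{j-1}$ tuples. Given the $P_l$, its mean is $\phi_f(s)$.

Two tuples that share no draw are conditionally independent. So the conditional variance of $\tilde\phi_f(s)$ is at most
$$V(s)=\mathbb E\big[\,|w(S+s)\,w(S'+s)|\ \mathbf 1\{\text{the tuples share a draw}\}\ \big|\ P_1,\dots,P_{j-1}\big],$$
where $S$ and $S'$ are the sums of two independently and uniformly chosen tuples. This bound does not depend on $f$.

Now average over the $P_l$. The tuples share a draw with probability at most $j/M$. In each coordinate, independently, they use the same draw or the same block index with probability at most $1/M+1/T'\le2/M$. Unless this happens in every coordinate, $S$ and $S'$ are independent and uniform on $H$. Hence, uniformly in $s$,
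$$\mathbb EV(s)\le\frac jM(\operatorname{av}|w|)^2+\Big(\frac2M\Big)^{j-1}\operatorname{av}w^2=o(1).$$

*Comparison.* Since $P'$ is independent of the $P_l$, Markov's inequality gives, w.h.p.,
$$\int\big(\sqrt V+(\Phi-3)^+\big)\,d(P+P')=o(1).$$
On this event, every $f$ has some subsample for which
$$\int\Big||\phi_f|-\min\{|\tilde\phi_f|,3\}\Big|\,d(P+P')=o(1),$$
uniformly in $f$. A function $\tilde\phi_f$ is specified by $(j-1)M$ points of $H$ and their signs. So all the functions $\min\{|\tilde\phi_f|,3\}$ belong to a deterministic family of size at most $(2|H|)^{jM}=e^{o(T)}$. By Hoeffding's inequality and a union bound, w.h.p. their integrals under $P$ and $P'$ all differ by $o(1)$. □

*Proof of Lemma 4.1.* W.h.p. Claim A.1 holds for all $\binom qj$ choices of blocks. A set $U$ with $|U|\ge\delta T$ has density at least $\delta/2$ in some $j$ blocks, since otherwise $|U|\le jT'+\delta T/2+q<\delta T$.

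For the $l$-th of these blocks, let $f_l(s)$ be the proportion of its indices with $g_i=s$ that belong to $U$, or $0$ if there is no such index. Then
$$\int\nu(s_1+\dots+s_j)\prod_lf_l(s_l)\,dP_l(s_l)\ge(\delta/2)^j-\Delta>0 .$$
So $\nu$ is positive at a sum of $j$ points indexed by $U$. □
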